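# The Probability of No Regret in Sequential Decision Making with Vector Outcomes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When actions have vector outcomes and the payoff is a nonlinear function $f$ of the average outcome, a player generally cannot be sure of doing as well as the best of $m$ actions. Azar, Feige, Feldman and Tennenholtz observed that he can do so with probability $1/m$. We ask what the optimal probability is, and determine it up to logarithmic factors for every Lipschitz quasiconcave $f$, on inputs where the best action ends away from the boundary of the outcome space. For regret $\epsilon$ the answer is $\max[1/m,1/N_f(\epsilon)]$, where $N_f$ is an explicit integral over caps of the level sets of $f$. The resulting scale of difficulty has a gap: $N_f(\epsilon)$ grows with exponent at most $1$ or at least $3/2$.

**Keywords:** expert; vector outcome; probability of no regret; convex geometry

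## 1. INTRODUCTION

We work in the model of Azar, Feige, Feldman and Tennenholtz [3]. An *input* fixes an outcome $O_{i,t}$ in the Euclidean unit ball $B\subset\mathbb R^d$ for each of $m$ actions and each of $T$ rounds. In round $t$ the player picks an action, collects its outcome, and then sees all outcomes of that round. His payoff is $f(V)$, where $V$ is the average of the collected outcomes. The known function $f:B\to[-1,1]$ is *admissible*: it is Lipschitz, and its level sets $\{f\ge g\}$ are convex. We normalize the Lipschitz constant to be at most 1.

Let $\bar O_i$ be the average outcome of action $i$. We say that the player *wins* if
$$f(V)\ge \max_i f(\bar O_i)-\epsilon .$$
It is shown in [3] that winning cannot be guaranteed in general, and this motivates the excuse blocks introduced there. The last section of that paper notes that one can still win with probability $1/m$, which only takes guessing the best action. When can the player do better than guessing, and by how much?

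For a concrete reading, think of an advertiser with a huge set of candidate bidding policies, who judges a campaign by a nonlinear function of clicks, impressions and spending. He may run several pilot campaigns side by side, and wants one of them to end as well as the best policy. Up to a constant factor, the number of pilots he needs is the reciprocal of the optimal winning probability. We shall see that once the policies are numerous, this number is governed by the shape of $f$.

### 1.1 Two things that the player must guess

*Example 1.* Let $f(x)=-|x|$ on the line. We extend Example 2 of [3] to $m$ actions. For the first half of the rounds action $i$ yields $a_i$, where the $a_i$ are equally spaced from $-1$ to $1$. In the second half all actions yield $-a_j$, for a random $j$. If $m\le 1/(2\epsilon)$, any play wins for at most one $j$, so $1/m$ is optimal.

For larger $m$ it is not. The player can simulate one expert algorithm that maximizes the outcome and one that minimizes it. Up to lower order terms, their averages enclose every $\bar O_i$. If he draws $\mu\in[0,1]$ uniformly and follows the first algorithm with probability $\mu$ in each round, he wins with probability $\Omega(\epsilon)$ on every sufficiently long input.

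*Example 2.* Let $f(x)=x_1/(3+x_2)$, a ratio such as clicks per impression. The player can guess the best ratio $g$ and run an expert algorithm on the scalar $x_1-gx_2$. He again wins with probability $\Omega(\epsilon)$.

In Example 1 the player guesses a position, and in Example 2 a direction. In general he must guess both, to precisions that depend on the local shape of $f$.

### 1.2 The cap index

Assume $d\ge2$; a scalar problem can be given a dummy coordinate. Fix $0<r<1$. An input is *central* if some best action has $|\bar O_i|\le r$. This margin gives our constructions room inside $B$. Let $p_f(\epsilon,m,T)$ be the supremum of the winning probabilities that randomized strategies can guarantee on all central inputs.

For a compact set $X$ put $\ell_X(u)=\min_{x\in X}\langle u,x\rangle$. Define
$$K_g=\{x\in rB: f(x)\ge g\},\qquad L_g=\{x\in B: f(x)\ge g-\epsilon\},$$
and call $g$ a *level* if $K_g\neq\emptyset$. For a level $g$ and a unit vector $u$, the *cap* and its *depth* are
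$$C_g(u)=\{x\in L_g:\langle u,x\rangle\le \ell_{K_g}(u)\},\qquad s_g(u)=\ell_{K_g}(u)-\ell_{L_g}(u).$$
Thus the cap is the part of $L_g$ cut off by a supporting hyperplane of $K_g$.

**Definition 1.** Let $\sigma$ be the uniform probability measure on the unit sphere. The *cap index* of $f$ is
$$N_f(\epsilon)=\int\rho(u)\,d\sigma(u),\qquad\text{where}\quad \rho=\sup_g\rho_g,\quad \rho_g(u)=\frac{s_g(u)^{2-d}}{\operatorname{vol}C_g(u)} .$$

The integrand is a product of two counts. The factor $s_g^{1-d}$ counts directions at precision $s_g$. The factor $s_g/\operatorname{vol}C_g$ counts translates of the cap along its hyperplane.

### 1.3 Main theorems

**THEOREM 1.** *There is a constant $\kappa=\kappa(d,r)$ for which the following holds. Let $f$ be admissible, $0<\epsilon\le(1-r)/2$, $m\ge2$ and $T\ge\kappa\epsilon^{-2}\ln m$. Put $\lambda=\kappa\ln(1/\epsilon)$. Then*
$$\max\Big[\frac1m,\ \frac1{\lambda N_f(\epsilon)}\Big]\ \le\ p_f(\epsilon,m,T)\ \le\ \max\Big[\frac1m,\ \frac{\lambda}{N_f(\epsilon)}\Big].$$

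So guessing an action is exactly optimal as long as $m\le N_f/\lambda$, and beyond that point additional actions cost only logarithmic factors. The requirement on $T$ is the usual one for scalar expert algorithms.

Our strategy uses $f$ only once, to draw a vector $\theta\in\mathbb R^d$ before the first round. After that it runs a perturbed scalar expert algorithm, and never looks at what it has accumulated. One $d$-parameter family of such algorithms is therefore nearly optimal for all value functions.

To compare value functions, define the *exponent*
$$\alpha(f)=\sup_{r<1}\ \limsup_{\epsilon\to0}\frac{\ln N_f(\epsilon)}{\ln(1/\epsilon)} .$$
Define the *rank* of $f$ as the least $k\ge1$ such that every point $x$ with $|x|<1$ is the center of a $(d-k)$-dimensional disc on which $f\ge f(x)$. Rank 1 says that the boundaries of the level sets are flat.

**THEOREM 2.** *Every admissible $f$ of rank $k$ satisfies*
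$$\tfrac32(k-1)\le\alpha(f)\le 2k-1 ,$$
*and for every $k$ both bounds are attained. In particular, no admissible function has an exponent strictly between $1$ and $3/2$.*

Section 4 also establishes the following values.

| $f(x)$ | rank | exponent |
|---|---|---|
| linear | $1$ | $0$ |
| $x_1/(3+x_2)$ | $1$ | $1$ |
| $-\lVert x\rVert_2^\beta/\beta$, for $\beta\ge1$ | $d$ | $(d-1)\max[3/2,\,2/\beta]$ |
| $\min(x_1,\dots,x_{d-1})/(3+x_d)$ | $d-1$ | $2d-3$ |
| $\min(x_1,\dots,x_d)$ | $d$ | $2d-2$ |

### 1.4 Related work

Repeated play with vector payoffs goes back to Blackwell [4]. Even-Dar et al. [7] match the best fixed mixed strategy for load balancing outcomes of a special form. For general outcomes the best choice in hindsight is unattainable [13, 3, 12], and the usual response is to change the benchmark. Examples are excuse blocks [3], convex relaxations [13, 12], opportunistic targets [14], and competitive ratios for $\ell_p$ norms [10]. We keep the benchmark and relax the probability of meeting it. For this question, the only published bound that we know of is the $1/m$ of [3].

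The closest idea to our strategy comes from online allocation with predictions. Lattanzi et al. [11] and Cohen and Panigrahi [5] show that one predicted parameter per coordinate suffices for a nearly optimal fractional allocation. In [5] this holds for all monotone homogeneous objectives. In those works the algorithm sees each item before acting, and each action affects a single coordinate. Our player acts before seeing the outcomes, which are arbitrary, and we obtain matching bounds for each objective separately. Running several online solutions and keeping the best is studied for scheduling in [2].

Several of our tools are borrowed. We use exponential weights [8], including the fact that their regret is nonnegative (see [9]). Gaussian smoothing is a standard device in online learning [1]. Keeping the points that are padded in random partitions at all scales is the method of Mendel and Naor [15]. The estimates in Section 4 are versions of classical ones, namely Dudley's $\sqrt\epsilon$ scale for caps [6] and the local Steiner formula [16]. We prove the forms that we need.

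## 2. MATCHING THE BEST ACTION

Hidden constants depend only on $d$ and $r$, unless stated otherwise. We use four standard facts; see [16] for the last two.

- **Brouwer.** A continuous map $F:B\to\mathbb R^d$ with $\langle x,F(x)\rangle>0$ on the unit sphere has a zero.
- **Area formula.** A locally Lipschitz map $F:\mathbb R^d\to\mathbb R^d$ satisfies $\operatorname{vol}F(G)\le\int_G|\det F'|$ for compact $G$, with equality if $F$ is injective.
- **John.** A convex body has a unique inscribed ellipsoid of largest volume, and lies in the $d$-fold dilate of this ellipsoid about its center. By uniqueness, the ellipsoid depends continuously on the body.
- **Rogers–Shephard.** A convex body $C$ satisfies $\operatorname{vol}(C-C)\le4^d\operatorname{vol}C$.

The Lipschitz condition gives $K_g+\epsilon B\subseteq L_g$. Hence $\epsilon\le s_g(u)\le2$, and every cap contains a half ball of radius $\epsilon$. Each $\rho_g$ is continuous, so $\rho$ is lower semicontinuous, and
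$$\Omega(1)\le\rho(u)\le O(\epsilon^{2-2d}).\tag{1}$$

Let $P$ be the convex hull of the $\bar O_i$, and let $h_P(u)=\max_{x\in P}\langle u,x\rangle$. The positive half of Theorem 1 follows from the next statement, which also covers fixed mixed strategies.

**THEOREM 3.** *Under the assumptions of Theorem 1, there is a strategy such that for every input and every $v\in P\cap rB$,*
$$\Pr[f(V)\ge f(v)-\epsilon]=\Omega\Big(\frac1{N_f(\epsilon)\ln(1/\epsilon)}\Big).$$

We need two lemmas. For a unit vector $u$, let $p_{i,t}(u)$ be the distribution on actions proportional to $\exp(\eta\sum_{t'<t}\langle u,O_{i,t'}\rangle)$, where $\eta=\sqrt{2\ln m/T}$. Put
$$H(u)=\frac1T\sum_{t,i}p_{i,t}(u)\,O_{i,t}\in B .$$

**LEMMA 1.** *If $T\ge128\epsilon^{-2}\ln m$, then for every unit vector $u$,*
$$|\langle u,H(u)\rangle-h_P(u)|\le\epsilon/8.\tag{2}$$

PROOF. Let $\Phi_t=\eta^{-1}\ln\big(\frac1m\sum_i\exp(\eta\sum_{t'\le t}\langle u,O_{i,t'}\rangle)\big)$. Then $\Phi_0=0$ and $Th_P(u)-\eta^{-1}\ln m\le\Phi_T\le Th_P(u)$. By Jensen's inequality and Hoeffding's lemma, $\Phi_t-\Phi_{t-1}$ exceeds $\sum_ip_{i,t}(u)\langle u,O_{i,t}\rangle$ by an amount in $[0,\eta/2]$. Summing gives $0\le h_P(u)-\langle u,H(u)\rangle\le\sqrt{2\ln m/T}$. □

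We have no control over the components of $H(u)$ orthogonal to $u$. In particular, $H(u)$ may be far from $P$.

Let $Z$ be Gaussian with mean 0 and covariance $I/d$, so that $E|Z|^2=1$. Given a bounded measurable function $F$ on the sphere, extend it by $F(y)=F(y/|y|)$, and define the smooth function
$$\tilde F(\theta)=E\,F(\theta+Z).$$
Write $[\theta]=\max(1,|\theta|)$.

**LEMMA 2.** *Let $F$ take values in $2B$, and suppose that $\langle\theta,F(\theta+Z)\rangle$ has variance $O(1)$. Then $|\det\tilde F'(\theta)|=O([\theta]^{-2})$.*

PROOF. Differentiating the Gaussian density gives
$$\tilde F'(\theta)=d\,E[F(\theta+Z)Z^{\top}].$$
So all entries are $O(1)$, which settles the case $|\theta|\le1$. We also have $\tilde F(t\theta)=E\,F(\theta+Z/t)$. Differentiating the density of $Z/t$ at $t=1$ gives
$$\tilde F'(\theta)\theta=d\,E[F(\theta+Z)(1-|Z|^2)].$$

Use an orthonormal basis whose first vector is $\theta/|\theta|$. By the second formula, the first column is $O(1/|\theta|)$. The first coordinate of $F(\theta+Z)$ has standard deviation $O(1/|\theta|)$, while $Z$ and $1-|Z|^2$ have mean zero. By Cauchy–Schwarz, the first row is $O(1/|\theta|)$ and the $(1,1)$ entry is $O(1/|\theta|^2)$. Every term of the determinant is therefore $O(1/|\theta|^2)$. □

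PROOF OF THEOREM 3. The strategy has two steps.

1. Draw $\theta$ from the ball $|\theta|\le20/\epsilon$, with density proportional to $\tilde\rho(\theta)[\theta]^{-d}$.
2. In round $t$ draw a fresh copy $Z_t$ of $Z$, and play action $i$ with probability $p_{i,t}(u)$, where $u$ is the direction of $\theta+Z_t$.

By rotation invariance of $Z$, the average of $\tilde\rho$ over any sphere about the origin is $N_f(\epsilon)$. So the normalizing constant in step 1 is $O(N_f(\epsilon)\ln(1/\epsilon))$.

Given $\theta$, the collected outcomes are independent, $EV=\tilde H(\theta)$, and $E|V-\tilde H(\theta)|^2\le1/T$. Thus $|V-\tilde H(\theta)|\le\epsilon/4$ with probability at least $1/2$.

Fix the input and $v$. Put $g=f(v)$, and drop the subscript $g$ from $K,L,C,s$. Let $L'=(K+L)/2$. Since $L'+\frac\epsilon2B\subseteq L$, it suffices to find a set $G$ inside the ball of step 1 such that
$$\tilde H(G)\subseteq L'\qquad\text{and}\qquad\int_G\tilde\rho(\theta)[\theta]^{-d}\,d\theta=\Omega(1).\tag{3}$$

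*An ellipsoid in each cap.* Let
$$C'(u)=\{x\in L':\langle u,x\rangle\le\ell_K(u)-s(u)/4\}.$$
If $x_K$ and $x_L$ minimize $\langle u,\cdot\rangle$ on $K$ and $L$, then $C'(u)\supseteq\frac12x_K+\frac14x_L+\frac14C(u)$. Write the John ellipsoid of $C'(u)$ as $c(u)+A(u)B$, with $A(u)$ symmetric positive definite. Both $c$ and $A$ are continuous, and
$$\det A(u)=\Omega(\operatorname{vol}C(u)).\tag{4}$$

For $w\in B$ define $F_w(u)=H(u)-c(u)-A(u)w$, which lies in $2B$. For all $y\in\mathbb R^d$ put
$$s(y)=\ell_K(y)-\ell_L(y),\qquad h(y)=h_P(y)-\ell_K(y).$$
These two functions are 2-Lipschitz and homogeneous of degree one. Moreover $h\ge0$, because $v\in P\cap K$.

On $C'(u)$ the function $\langle u,\cdot\rangle$ lies between $\ell_K(u)-s(u)/2$ and $\ell_K(u)-s(u)/4$. Together with (2) and $s(u)\ge\epsilon$, this gives, for all $y\ne0$,
$$h(y)+s(y)/8\le\langle y,F_w(y)\rangle\le h(y)+s(y).\tag{5}$$

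*Every $\tilde F_w$ has a zero.* Let $D=\{\theta:s(\theta)\le20\}$. It lies in the ball of step 1, and it is the image of $B$ under a homeomorphism that preserves directions. If $s(\theta)=20$, then (5) gives
$$\langle\theta,\tilde F_w(\theta)\rangle\ge E\big[s(\theta+Z)/8-2|Z|\big]\ge18/8-2>0 .$$
By Brouwer's theorem, $\tilde F_w$ vanishes somewhere in $D$.

Equivalently, the smooth map
$$W(\theta)=\tilde A(\theta)^{-1}\big(\tilde H(\theta)-\tilde c(\theta)\big)$$
takes the set $G=\{\theta\in D:W(\theta)\in B\}$ onto $B$. For $\theta\in G$, the vector $\tilde H(\theta)=\tilde c(\theta)+\tilde A(\theta)W(\theta)$ is an average of points of $L'$, so it lies in $L'$.

*The set $G$ is large.* For $\theta\in D$ and $w\in B$, (5) gives
$$|\langle\theta,F_w(\theta+Z)\rangle-h(\theta)|\le20+6|Z|,$$
so Lemma 2 applies to $F_w$. Differentiating $\tilde H-\tilde c-\tilde AW=0$ shows that $\tilde A(\theta)W'(\theta)=\tilde F_w'(\theta)$, where $w=W(\theta)$ is held fixed on the right. The area formula now yields
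$$\operatorname{vol}B\le\int_G|\det W'|\le O(1)\int_G\frac{d\theta}{[\theta]^2\det\tilde A(\theta)}.\tag{6}$$

It remains to bound $\det\tilde A(\theta)$ for $\theta\in D$. Let $U$ be the direction of $\theta+Z$. Let $\mathcal E$ be the event $|Z|\le2$, which has probability at least $3/4$. On $\mathcal E$ we have $s(U)\le\min(2,\,24/|\theta+Z|)=O(1/[\theta])$. By (4) and Definition 1, on this event
$$1/\det A(U)=O\big(\rho(U)s(U)^{d-2}\big)=O\big(\rho(U)[\theta]^{2-d}\big).$$
The function $1/\det$ is decreasing and convex on positive definite matrices, and $\tilde A(\theta)\succeq\frac34E[A(U)\mid\mathcal E]$. Hence $1/\det\tilde A(\theta)=O(\tilde\rho(\theta)[\theta]^{2-d})$. Substituting into (6) proves (3). □

## 3. LOWER BOUNDS

We turn to the negative half of Theorem 1. It holds even in the *transparent version* of [3], in which the player sees the outcomes of a round before he acts.

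**THEOREM 4.** *Under the assumptions of Theorem 1, there is an integer $M=\Omega(N_f(\epsilon)/\ln(1/\epsilon))$ such that no strategy wins with probability above $1/\min(m,M)$ on all central inputs, even in the transparent version.*

The input reveals a hidden direction in stages. In each stage, the player loses unless he anticipates the approximation that the next stage will reveal. He must then guess a position on a hyperplane orthogonal to that direction.

PROOF. Put $n=d-1$, $\gamma=(1-r)/4$ and $\Gamma=2048d^{3/2}/\gamma$.

*Choosing directions.* Let $\rho^\delta(u)$ be the supremum of $\rho_g(u)$ over levels with $\delta/4<s_g(u)<\delta$, or 0 if there are none. Then $\rho\le\sum_\delta\rho^\delta$, where $\delta$ runs over $O(\ln(1/\epsilon))$ values $2\epsilon,4\epsilon,\dots$.

For $y\in[-1,1]^n$ let $\nu_y=(y,1)$ and $u_y=\nu_y/|\nu_y|$. The sphere is covered by $2d$ copies of the patch formed by the $u_y$. So, after permuting and reflecting coordinates, there is a $\delta$ for which the integral of $\rho^\delta$ over this patch is $\Omega(N_f/\ln(1/\epsilon))$. Define
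$$a_j=\Gamma\delta\,8^j\,2^{2^j}\quad(j\ge0),\qquad\text{so that}\quad a_{j-1}^2/a_j=\Gamma\delta\,8^{j-2}.$$

Tile $\mathbb R^n$ by half-open cubes of side $a_0$. In each cube where $\rho^\delta(u_y)$ is positive somewhere, choose a point $y\in[-1,1]^n$ and a level $g_y$, with depth in $(\delta/4,\delta)$, that attain at least half of its supremum on the cube. Write $C_y$ and $s_y$ for the corresponding cap and depth. Let $x_y$ minimize $\langle u_y,\cdot\rangle$ on $K_{g_y}$. Give $y$ the weight
$$s_y/\operatorname{vol}C_y=s_y^{\,n}\rho_{g_y}(u_y).$$
Each cube corresponds to directions of measure $O(\delta^n)$, so the total weight is $\Omega(N_f/\ln(1/\epsilon))$. Keep the heaviest of the $2^n$ parity classes of cubes. Any two remaining points differ by more than $a_0$ in some coordinate.

*Arranging them in a tree.* Let $J\ge1$ be least with $a_J\ge2$. Then $2^J\le2\log_2(1/\epsilon)$. For each $0\le j<J$, take an independent randomly shifted grid of side $a_j$, and delete the points within distance $2^{-j-2}a_j$ of its walls. A point survives with probability $\prod_j(1-2^{-j-1})^n\ge4^{-n}$. Fix shifts for which the set $Y$ of survivors retains at least this fraction of the weight.

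The *$j$-cluster* of $y\in Y$ consists of the points of $Y$ that share its cell in all of the grids $j,\dots,J-1$. The $J$-cluster is $Y$, the 0-clusters are singletons, and a $j$-cluster has $\ell_\infty$ diameter at most $a_j$. Two points that share a $j$-cluster but not a $(j-1)$-cluster are at distance at least $2^{-j}a_{j-1}$. Fix a representative point in every cluster.

*Choosing positions.* For $y\in Y$ let $\Delta_y=(C_y-C_y)\cap u_y^\perp$. Let $Q_y$ be a maximal subset of the disc $u_y^\perp\cap\frac\gamma2B$ in which no two elements differ by a vector of $\Delta_y$. It is finite, and the translates of $\Delta_y$ by $Q_y$ cover the disc.

The body $C_y-C_y$ contains a cone with base $\Delta_y$ and height $s_y$. By Rogers–Shephard, $\Delta_y$ has $n$-dimensional volume $O(\operatorname{vol}C_y/s_y)$. Hence $|Q_y|$ is at least a constant times the weight of $y$, and
$$M:=\sum_{y\in Y}|Q_y|=\Omega\big(N_f/\ln(1/\epsilon)\big).$$

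*The inputs.* There is one action and one input for each pair $(y,b)$ with $y\in Y$ and $b\in Q_y$. Input $(y,b)$ has three parts.

1. First come stages $j=J,J-1,\dots,1$. Stage $j$ has $\lfloor\gamma2^{-j}T\rfloor\ge\gamma2^{-j-1}T$ rounds. Let $z$ represent the $j$-cluster of $y$. For $x$ in this cluster put
$$q(x)=\frac1{d\,a_j}\Big(x-z,\ \frac{|z|^2-|x|^2}2\Big)\in B .$$
Action $(x,b')$ yields $q(x)$ if $x$ is in the cluster, and $q(z)=0$ otherwise.
2. In the next $\lfloor\gamma T\rfloor$ rounds, each action $(y,b')$ yields a constant outcome that contributes $b'$ to its average. All other actions yield 0.
3. In the remaining rounds all actions yield the same outcome, chosen so that action $(y,b)$ has average $x_y$.

The third part is feasible, since it has at least $(1-2\gamma)T$ rounds and must contribute a vector of norm at most $r+2\gamma=1-2\gamma$.

*A deterministic strategy succeeds at most once.* Say that a strategy *succeeds* on input $(y,b)$ if $V\in L_{g_y}$. Since $f(x_y)\ge g_y$, winning implies success. In stage $j$ we have
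$$\langle\nu_y,q(y)-q(x)\rangle=\frac{|y-x|^2}{2d\,a_j}\ge0.\tag{7}$$
In parts 2 and 3, all actions have the same inner product with $\nu_y$. So the *deficit* $\langle\nu_y,x_y-V\rangle$ equals $1/T$ times the sum of the terms (7) that the player incurs, and it is nonnegative. Success therefore implies that $V\in C_y$, and that the deficit is at most $\sqrt d\,\delta$.

Suppose that a deterministic strategy succeeds on two distinct inputs $(y,b)$ and $(y',b')$.

If $y\ne y'$, let $j$ be least such that they share a $j$-cluster. The inputs coincide through stage $j$, and hence so do the plays. Since $|y-x|^2+|y'-x|^2\ge|y-y'|^2/2$, the two deficits add up to at least
$$\gamma2^{-j-1}\cdot\frac{4^{-j}a_{j-1}^2}{4d\,a_j}=\frac{\gamma\Gamma\delta}{512\,d}=4\sqrt d\,\delta,$$
a contradiction.

If $y=y'$, the plays coincide in parts 1 and 2, so the two final averages differ by $b'-b$. Both lie in $C_y$, so $b'-b\in\Delta_y$, contrary to the choice of $Q_y$.

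*Conclusion.* The strategy that always plays $(y,b)$ succeeds on input $(y,b)$, and therefore on no other input. It follows that on each input the action with the same name is the unique best action. Since $x_y\in rB$, all the inputs are central.

If $m<M$, keep any $m$ of the actions together with their inputs. If $m>M$, duplicate actions. On a uniformly random one of these inputs, every deterministic strategy wins with probability at most $1/\min(m,M)$. The same then holds for randomized strategies. □

Theorems 3 and 4, together with the strategy of guessing an action, prove Theorem 1.

## 4. THE EXPONENT OF A VALUE FUNCTION

We prove Theorem 2 through two propositions and three examples. In this section, hidden constants may also depend on $f$, and $\epsilon$ is sufficiently small.

**PROPOSITION 1.** *If $f$ has rank $k$, then $\alpha(f)\ge\frac32(k-1)$.*

PROOF. By (1) we may assume $k\ge2$. Some point $x$ with $|x|<1$ is not the center of any $(d-k+1)$-dimensional disc in $X=\{f\ge f(x)\}$. The span $\Lambda$ of $(X-x)\cap(x-X)$ then has dimension $d-k$, and $x$ is an extreme point of $X\cap(x+\Lambda^\perp)$.

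Restrict the outcomes to the $k$-dimensional ball $B\cap(x+\Lambda^\perp)$, and rescale it to a unit ball. Central inputs of the restricted problem are central for the original one, with a suitable radius below 1. By Theorem 1, the restriction cannot increase the exponent. So we may assume that $k=d$ and that $x$ is an extreme point of $X$.

*Many caps are shallow.* Take $r\in(|x|,1)$. Being extreme, $x$ is outside the convex hull of the compact set $\{y\in X:|y|\ge r\}$. By separation and compactness, there are $\tau>0$ and a nonempty open set $\mathcal U$ of directions such that
$$\langle u,y\rangle>\langle u,x\rangle\quad\text{whenever }u\in\mathcal U,\ |y|\ge r\text{ and }f(y)\ge f(x)-\tau .$$
Consider the $\lfloor\tau/\epsilon\rfloor$ levels $g=f(x),f(x)-\epsilon,\dots$. For these levels and $u\in\mathcal U$ we have $\ell_{L_g}(u)=\ell_{K_{g-\epsilon}}(u)$. The depths $s_g(u)$ therefore telescope to a sum of at most 2.

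Hence one of these levels $g$ has average depth $O(\epsilon)$ over $\mathcal U$. By Markov's inequality, $s_g(u)=O(\epsilon)$ on a set $\mathcal U'$ of measure $\Omega(1)$.

*Many shallow caps are narrow.* Let $\ell=\ell_{L_g}$, let $t=\sqrt\epsilon$, and let $e$ be a coordinate vector. Suppose that $y\in B$ has direction $u\in\mathcal U'$. Every $z\in C_g(u)$ satisfies $\langle y,z\rangle\le\ell(y)+O(\epsilon)$ and $\langle y\pm te,z\rangle\ge\ell(y\pm te)$. So the width of the cap in direction $e$ is at most
$$\frac{2\ell(y)-\ell(y+te)-\ell(y-te)+O(\epsilon)}t .$$
The second difference in the numerator is nonnegative, because $\ell$ is concave. Its integral along any segment parallel to $e$ telescopes to at most $2t^2$, because $\ell$ is 1-Lipschitz.

Integrating over $y$ and summing over $e$ shows that the average diameter of $C_g(u)$ over $\mathcal U'$ is $O(\sqrt\epsilon)$. On a set of measure $\Omega(1)$, the caps thus have depth $O(\epsilon)$ and volume $O(\epsilon^{(d+1)/2})$. There $\rho=\Omega(\epsilon^{-3(d-1)/2})$. □

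**PROPOSITION 2.** *If $f$ has rank $k$, then $N_f(\epsilon)=O(\epsilon^{1-2k}\ln^2(1/\epsilon))$ for every $r<1$.*

PROOF. Let $g^*=\max_{rB}f$. Levels below $-1$ give the same sets as the level $-1$, so we ignore them. Divide the others into $O(1/\epsilon)$ groups, where group $j\ge1$ consists of the levels in $(g^*-j\epsilon,\ g^*-(j-1)\epsilon]$. Put $X_j=\{f\ge g^*-j\epsilon\}$. For $g$ in group $j$ we have $K_g\subseteq X_j\subseteq L_g$. We prove two claims.

(a) For $g$ in group $j$, $\operatorname{vol}C_g(u)=\Omega(j\epsilon^ks_g(u))$.

(b) The directions $u$ with $s_g(u)\le\delta$ for some $g$ in group $j$ lie in a set of measure $O(\delta^{d-k})$.

By these claims, the caps of group $j$ with depth in $[\delta/2,\delta]$ contribute $O(\delta^{1-k}\epsilon^{-k}/j)$ to $N_f$. Summing over $j$ and over dyadic $\delta\in[\epsilon,4]$ gives the proposition.

*Proof of (a).* Let $x$ minimize $\langle u,\cdot\rangle$ on $K_g$. Put $X=\{f\ge g\}$ and $\Sigma=(X-x)\cap(x-X)$. We first show that $\Sigma$ contains a $(d-k)$-dimensional disc of radius $\Omega(1)$ about the origin. This is trivial if $k=d$.

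Otherwise, let $E$ be any subspace of dimension $k+1$. Every $(d-k)$-dimensional subspace meets $E$ nontrivially. By the definition of rank, all extreme points of $X\cap(x+E)$ therefore lie on the unit sphere. By Carathéodory's theorem, $x$ is a convex combination of them in which some point $z$ has weight at least $1/(d+1)$. Then $(z-x)/(d+1)$ lies in $\Sigma\cap E$ and has length at least $(1-r)/(d+1)$.

Take the John ellipsoid of $\Sigma$ within its span, and complete its axes by axes of length zero. Applying the above to the span of the $k+1$ shortest axes shows that the $d-k$ longest have length $\Omega(1)$. This gives the disc. At least half of it, translated to $x$, lies in $C_g(u)$.

Next, $L_g$ contains a ball of radius $\min(j\epsilon,1-r)=\Omega(j\epsilon)$ about a maximizer of $f$ on $rB$. Shrink this ball by the factor $s_g(u)/2$ towards a minimizer of $\langle u,\cdot\rangle$ on $L_g$. The result lies in the cap. The cap also contains a ball of radius $\epsilon/2$.

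By convexity, the cap contains the Minkowski average of the half disc and the larger of these two balls. This set has volume $\Omega(\max[\epsilon,\,j\epsilon s_g(u)]^k)$, which is $\Omega(j\epsilon^ks_g(u))$.

*Proof of (b).* The directions in question belong to
$$\mathcal U=\{u:\ell_{X_j\cap rB}(u)\le\ell_{X_j}(u)+\delta\}.$$
Let $\pi$ be the nearest point projection onto $X_j$, and let $R=(1-r^2)/(4\delta)$. Consider the cone of points $z=-tu$ with $u\in\mathcal U$ and $0\le t\le R$. For such $z$, the point $\pi(z)$ minimizes $|x|^2+2t\langle u,x\rangle$ on $X_j$. Hence $|\pi(z)|^2\le r^2+2t\delta<1$.

Thus $\pi(z)$ is the center of a $(d-k)$-dimensional disc in $X_j$. The outer normal $z-\pi(z)$ is orthogonal to this disc, so $\pi(z+y)=\pi(z)+y$ for all small $y$ parallel to it.

The map $\pi$ is Lipschitz and is the gradient of a convex function. So its derivative exists and is symmetric positive semidefinite almost everywhere. On the cone, at least $d-k$ of its eigenvalues equal 1. The map $z\mapsto\pi(z)+z/R$ therefore has Jacobian at least $R^{-k}$ almost everywhere on the cone. It is strictly monotone, hence injective, and it sends the cone into $2B$. The area formula gives $\sigma(\mathcal U)R^{d-k}\le2^d$. □

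It remains to show that the bounds are attained, and to verify the table. A linear function has exponent 0, by Theorem 1 and the ordinary expert algorithm.

*Example 3.* Let $f(x)=-|x|^\beta/\beta$ with $\beta\ge1$. It has rank $d$. The sets $K_g$ and $L_g$ are balls of radii $a<b$. The depth is $s=b-a$, and the cap has volume $\Theta(s^{(d+1)/2}b^{(d-1)/2})$. Hence $\rho_g=\Theta((s^3b)^{-(d-1)/2})$.

For $g\ge-r^\beta/\beta$ we have $b^\beta-a^\beta=\beta\epsilon$, so $s^3b=\Theta(\epsilon^3b^{4-3\beta})$. Here $b$ ranges from $\Theta(\epsilon^{1/\beta})$ to $\Theta(1)$. Lower levels only increase $s$ and $b$. It follows that $\alpha(f)=(d-1)\max[3/2,2/\beta]$. For $\beta\ge4/3$ this attains the lower bound of Theorem 2.

*Example 4.* Let $d=k+1$ and $f(x)=\min(x_1,\dots,x_k)/(3+x_d)$. The level set for $g$ is defined by the $k$ independent inequalities $\xi_i:=x_i-g(3+x_d)\ge0$, and the rank is $k$.

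Take $g$ near 0, and a probability vector $\mu\in\mathbb R^k$ with entries at least $1/(2k)$. Let $u$ be the direction of $(\mu,-g)$. These directions form a set of positive measure. On $C_g(u)$ we have $\xi_i\ge-4\epsilon$ and $\sum_i\mu_i\xi_i\le0$, so every $|\xi_i|$ is $O(\epsilon)$. The cap thus has depth $O(\epsilon)$ and volume $O(\epsilon^k)$. Hence $N_f=\Omega(\epsilon^{1-2k})$, which attains the upper bound and completes the proof of Theorem 2.

*Example 5.* For $f(x)=\min_ix_i$, the same calculation with $g=0$ and $\xi_i=x_i$ gives caps of diameter $O(\epsilon)$ on a set of directions of positive measure. With (1), this gives $N_f=\Theta(\epsilon^{2-2d})$.

## 5. EXTENSIONS

The proof of (3) used only that $H$ is a measurable map into $B$ satisfying (2). This allows us to weaken the feedback. In the *bandit* setting, the player sees only the outcome that he collects.

**THEOREM 5.** *For a suitable $\kappa=\kappa(d,r)$, Theorem 1 holds in the bandit setting whenever $T\ge\kappa m^2\epsilon^{-4}\ln(m/\epsilon)$.*

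PROOF. Only the positive half needs proof. In each round, independently and with probability $\epsilon/16$, the player explores a uniformly random action. Let $\hat O_{i,t}=(16m/\epsilon)O_{i,t}$ if action $i$ is explored in round $t$, and $\hat O_{i,t}=0$ otherwise.

Fix an $(\epsilon/32)$-net of the sphere, of size $O(\epsilon^{1-d})$. For $u$ in the net, compute $p_{i,t}(u)$ from the estimates $\hat O$, rescaled to lie in $B$. For other $u$, use a nearest net point. Define $H$ from these distributions and the true outcomes.

By the proof of Lemma 1, the analogue of (2) for the estimates holds on the net with error $(16m/\epsilon)\sqrt{2\ln m/T}$. For each net direction, the estimated and true total payoffs differ by a martingale with increments $O(m/\epsilon)$. This is so both for each action and for the algorithm. By Azuma's inequality and a union bound, with probability at least $1/2$ the error in (2) is at most $\epsilon/16$ on the whole net, and at most $\epsilon T/8$ rounds explore. In that case (2) holds for all $u$.

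Condition on such an exploration pattern, which is independent of $\theta$. The player follows the strategy of Theorem 3 in all other rounds. Exploration moves $V$ by at most $\epsilon/4$, so $|V-\tilde H(\theta)|\le\epsilon/2$ with probability at least $1/2$. Now apply (3). □

The benchmark can also be raised. Restart the exponential weights in each of the medium size blocks of [3], which have $\sqrt T$ rounds, and assume $\sqrt T\ge128\epsilon^{-2}\ln m$. Support functions add, so (2) holds with $P$ replaced by the Minkowski average of the polytopes of the blocks. Theorem 3 then applies, with the same probability, to comparison strategies that choose a new mixed action in every block.

## 6. OPEN QUESTIONS

The two bounds of Theorem 1 differ by a factor of $O(\ln^2(1/\epsilon))$, which we do not know how to remove. We also do not know the right formula when the best action may end arbitrarily close to the unit sphere, or whether $(1,3/2)$ is the only gap among the exponents.

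Against fixed mixed strategies, Theorems 3 and 4 match up to logarithmic factors when there are many actions. With few actions, guessing one of them no longer suffices, and the dependence on $m$ remains to be determined.

Finally, quasiconcavity is not needed for a bound independent of $m$. Draw $\theta$ with density proportional to $[\theta]^{-d}$, and apply (1) and (3) to the function $-|x-v|/2$. This shows that for each $v\in P\cap rB$, the player lands within $2\epsilon$ of $v$ with probability $\Omega(\epsilon^{2d-2}/\ln(1/\epsilon))$. What replaces the cap index for a general Lipschitz function?
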